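# Near-Optimal Buffer Sizes for Markov Decision Systems via Linear Fractional Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a Markov decision system with $K$ communicating states, variable length frames, i.i.d. random events of known distribution, and $L$ queues with bounded increments. Each queue has a buffer of size $B$, and losses are charged a price $\kappa$. We ask how large $B$ must be for the time average cost to come within $\epsilon$ of its large-buffer limit. We show that one linear fractional program, in the first two moments of the queues, answers this question for every such system up to polynomial and logarithmic factors. The program bounds the cost of all policies with buffer $B$ from below. Conversely, any solution yields an online controller whose excess cost is at most $1+\delta$ times that of the solution, plus $\eta$. Its buffer is larger than $B$ by a factor $\mathrm{poly}(K,L)\,\delta^{-1}\log^3(3+\kappa B/(\delta\eta))$. No renewal or mixing assumption is made, and the factor does not depend on the transition probabilities or on the event and action sets. When these sets are finite, the program has polynomial size. The optimal buffer is then either $O(\log(1/\epsilon))$ or, up to logarithms, $\epsilon^{-1/m}$ for an integer $m\in\{1,\ldots,2L\}$. Every such $m$ occurs.**

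***Index Terms*— Stochastic control, energy-delay tradeoffs, finite buffers, linear programming relaxations**

## I. Introduction

We study the Markov decision systems of Neely [1] when their queues have finite buffers. At the start of frame $r\in\{0,1,2,\ldots\}$, the controller sees a state $k[r]\in\{1,\ldots,K\}$ and a random event $\omega[r]$. The events are i.i.d. with distribution $p$. The controller selects an action $\alpha[r]\in\mathcal A$, and the triple $(k[r],\omega[r],\alpha[r])$ determines:

1) A frame size $T[r]$ and a penalty $y_0[r]$.
2) The probabilities $\hat P_{k[r]j}(\omega[r],\alpha[r])$ that the next state is $j$.
3) A vector $y[r]\in\mathbb R^L$ of queue increments (arrivals minus service).

Along with the action, the controller selects an *adjustment* $d[r]\in\mathbb R^L$. Its positive entries represent dropped data, and its negative entries represent padding. The queues must satisfy:

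$$Q[r+1]=Q[r]+y[r]-d[r]\in[0,B]^L \tag{1}$$

Adjustments cost $\kappa>0$ per unit. The best time average cost with buffer $B$ is:

$$J(B)=\inf\ \limsup_{R\to\infty}\frac{\sum_{r<R}\mathbb E\big[y_0[r]+\kappa\|d[r]\|_1\big]}{\sum_{r<R}\mathbb E[T[r]]} \tag{2}$$

where the infimum is over causal policies. As $B$ grows, $J(B)$ decreases to a limit $J^*$, which is the value of a linear fractional program of the type solved in [1]. Define $gap(B)=J(B)-J^*$. This function is the cost–buffer tradeoff of the system. Computing it by dynamic programming takes on the order of $KB^L$ states, even for integer increments.

We lift the program of [1] by adding variables for the first and second moments of $Q$. Theorem 1 shows that the lifted program gives a lower bound on $gap(B)$. Theorem 2, the main result, shows that the bound is nearly achievable in every communicating system, with a buffer larger by a factor polynomial in $K,L$ and polylogarithmic in the price and the accuracy. Theorem 3 uses this to list all tradeoff exponents of finite systems.

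The results have three limits. The distribution $p$ is assumed known, unlike in [1]. The lower bounds concern buffer size and not mean backlog. The polynomial in $K,L$ is not optimized.

### A. Queueing Network Example

Take $K=1$ and unit frames. Let $\omega[r]$ list the arrivals and channel states of a network, and let $\alpha[r]$ specify routing, admission and power. Free operations, such as leaving service unused, are included in the action. Then $gap(B)$ is the power or utility that is lost because buffers are finite. A time average constraint can be treated as one more queue, with a free slack term in the action. In that case $B$ bounds its violation, net of adjustments, over every window of frames.

### B. Energy-Saving Modes Example

Let $k[r]$ be the mode of a server, and suppose a change of mode costs energy or time. The cheapest stationary policy may divide its time among modes that it never switches between. A policy with finite buffers must switch, and its switches may disturb other queues, which then need attention themselves. Section V shows that chains of such effects produce the laws $B\approx\epsilon^{-1/m}$.

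### C. Prior Work on Cost–Backlog Tradeoffs

The work [1] optimizes time averages in two stages: it solves a program with global balance constraints, and then implements the solution on the Markov system. We keep this division. The work [2] simplifies the first stage and bounds convergence time on a virtual system, and [3] treats queues under forced renewals. These works do not determine the smallest backlog that a given accuracy requires.

Optimal tradeoffs are known for particular models in which actions do not affect the state. The square-root law of Berry and Gallager [4] is extended to many users in [5], and logarithmic laws appear in [6][7]. These results use curvature or polyhedral assumptions, and their constants depend on the instance.

Linear programs derived from quadratic test functions are due to Kumar and Kumar [8] and to Bertsimas, Paschalidis and Tsitsiklis [9]. Theorem 1 is an application of their idea. Such bounds are tight for special networks and in certain heavy traffic limits [9][10], while exact optimal control of networks is intractable in general [11]. We know of no earlier theorem that rounds such a program, for all systems, with a loss independent of the probabilities.

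Integer exponents also arise in the termination time of vector addition systems with states [12] and of their probabilistic versions [13]. Those counters are unbounded above and there is no cost tradeoff. The induction in the proof of Theorem 3(a) follows the ranking function arguments of that literature. Our controller uses two further known ideas: the dyadic telescoping of chaining arguments, and the clock synchronization principle that a lagging clock should run faster [14].

## II. The Lifted Linear Fractional Program

### A. Boundedness and Reachability Assumptions

Events lie in a standard Borel space $\Omega$, and $\mathcal A$ is a compact metric space. All system functions are measurable in $\omega$ and continuous in $\alpha$. The penalty $y_0$ is bounded, $1\le T\le T^{max}$, and $\|y\|_\infty\le1$. We take $B\ge1$. The Euclidean norm is written $|\cdot|$, and $\mathbf e_l$ is the $l$th unit vector.

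*Assumption 1:* From every state, every other state can be reached in a finite expected number of frames under some policy.

These assumptions hold throughout.

### B. Stationary Policies

A *stationary law* is a joint law of $(k,\omega,\alpha,k')$ with three properties: $\omega$ has law $p$ and is independent of $k$; given $(k,\omega,\alpha)$, the state $k'$ has law $\hat P_{k\cdot}(\omega,\alpha)$; and $k'$ has the same marginal law as $k$. Define:

$$J^*=\inf_{\text{stationary laws}}\frac{\mathbb E[y_0]+\kappa\|\mathbb E[y]\|_1}{\mathbb E[T]} \tag{3}$$

This is the program of [1] with its constraints priced at $\kappa$.

### C. The Lifted Program

Let $b=3L^2B$. Extend a stationary law by three more random variables:

- an adjustment $d\in\{0,\pm2LB\mathbf e_1,\ldots,\pm2LB\mathbf e_L\}$;
- a vector $u\in[-b,b]^L$;
- a symmetric matrix $S$ with entries in $[-b^2,b^2]$.

We require $k'$ to be conditionally independent of these given $(k,\omega,\alpha)$. Put $x=y-d$. For a vector $a$, define the *shift*:

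$$\mathsf{sh}_a(u,S)=(u+a,\ S+ua^\top+au^\top+aa^\top)$$

Shifts are affine maps, and $\mathsf{sh}_a\mathsf{sh}_{a'}=\mathsf{sh}_{a+a'}$. The lifted program is:

$$\text{Minimize:}\quad \mathbb E\big[y_0+\kappa\|d\|_1\big]/\mathbb E[T] \tag{4}$$

$$\text{Subject to:}\quad \mathbb E[u\mid k,\omega]=\mathbb E[u\mid k] \tag{5}$$

$$\mathbb E\big[1_{\{k=j\}}(u,S)\big]=\mathbb E\big[1_{\{k'=j\}}\mathsf{sh}_x(u,S)\big]\quad\forall j\in\{1,\ldots,K\} \tag{6}$$

The variables $u$ and $S$ stand for $Q$ and $QQ^\top$, but no relation between them is imposed. Constraint (5) says that the queue cannot anticipate the event. Constraint (6) is global balance for the moments. Let $gap^{LP}(B)$ be the value of the program minus $J^*$.

If $\Omega$ and $\mathcal A$ are finite, we may replace $u,S$ by their conditional means given $(k,\omega,\alpha,d)$. Let $\phi$ be the probability of such a tuple. In the variables $\phi$, $\phi u$, $\phi S$, rescaled so that $\sum\phi T=1$, the problem is a linear program. It has $O(K|\Omega||\mathcal A|L^3)$ variables, and its coefficients are polynomials in $B$.

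### D. Converse Theorem

*Theorem 1:* (a) For all $B\ge1$ we have $0\le gap^{LP}(B)\le gap(B)$.

(b) $gap(B)\to0$ as $B\to\infty$.

*Proof:* (Theorem 1 part (a)) Summing (6) over $j$ gives $\mathbb E[y]=\mathbb E[d]$. Hence (4) is at least $J^*$.

Now take any policy with buffer $B$. By (1), $\|d[r]\|_1\le2LB$. We first round its adjustments using a ledger:

$$a[r+1]=a[r]+d[r]-d'[r],\qquad a[0]=0$$

If some coordinate $l$ of $a[r]+d[r]$ has magnitude at least $2LB$, let $d'[r]=\pm2LB\mathbf e_l$ with the matching sign. Otherwise let $d'[r]=0$. By induction, $\|a[r]\|_1\le2L^2B$. Also $\|a[r+1]\|_1+\|d'[r]\|_1\le\|a[r]\|_1+\|d[r]\|_1$, so rounding does not increase the cumulative cost.

The vector $u[r]=Q[r]+a[r]$ lies in $[-b,b]^L$ and satisfies $u[r+1]=u[r]+y[r]-d'[r]$. The pair $(k[r],u[r])$ is independent of $\omega[r]$. Put $S[r]=u[r]u[r]^\top$, and average the laws of $(k[r],\omega[r],\alpha[r],d'[r],u[r],S[r],k[r+1])$ over $r<R$. The average satisfies all constraints, except that the balance equations have telescoping errors of order $1/R$.

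The $\omega$-marginal is always $p$, and the other variables lie in a compact set. Hence a subsequence converges against all bounded functions that are measurable in $\omega$ and continuous in the other variables [15]. The limit is feasible, and its value is at most the cost of the policy. □

*Proof:* (Theorem 1 part (b)) Take a stationary law that nearly attains (3). It is a mixture of laws, each supported on one recurrent class. Operate in cycles. For each class in turn, travel to it with $d=y$, and then run its law for its share of $n$ frames with $d=0$. End the cycle by adjusting the queues back to the center of the buffer. A buffer of size $O(n)$ suffices. By the ergodic theorem, a cycle has expected cost $n(\mathbb E[y_0]+\kappa\|\mathbb E[y]\|_1)+o(n)$ and expected duration $n\mathbb E[T]+o(n)$. □

## III. Consequences of the Balance Equations

Fix a feasible point of (4)-(6). Conditioning on a recurrent class of its state chain preserves feasibility, and some class has a value no larger than the original. We restrict to that class and continue to call its size $K$. Its transition matrix $P$ is irreducible, with stationary distribution $\pi$. Unsubscripted expectations of $k,u,S,x$ refer to this feasible point.

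Until the proof of Theorem 2, queue quantities are measured in units of $b$. Thus all entries of $u,S,x$ have magnitude at most 1. We write $X\lesssim Y$ if $X\le(2KL)^cY$ for an absolute constant $c$. Fix $\delta\in(0,1]$ and a power of two $H$, and define:

$$\delta_0=\frac{\delta}{40K^2},\qquad \gamma=\Big(\frac{1+\delta_0}{1-\delta_0}\Big)^K,\qquad\Lambda=2\ln(6KLH)$$

### A. Local Times

For $i\neq j$ define $w_{ij}=\max(\pi_iP_{ij},\pi_jP_{ji})$. Note that $w_{ij}\le\min(\pi_i,\pi_j)$. For an interval $I$ of frames, the *local time* $\ell_k(I)$ is the number of visits to $k$ during $I$, divided by $\pi_k$. Call a state process *tilted* if, given the past, its transition probabilities always lie in $[(1-\delta_0)P_{ij},(1+\delta_0)P_{ij}]$.

*Lemma 1:* (a) For the chain $P$ and a stopping time $t$ of finite mean, $w_{ij}\,|\mathbb E[\ell_i([0,t))]-\mathbb E[\ell_j([0,t))]|\le1$.

(b) For a tilted process, all limit points of the expected fraction of frames spent in $k$ lie in $[\pi_k/\gamma,\gamma\pi_k]$.

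(c) Let $w_{ij}>0$. For a tilted process, with probability at least $1-2H^2e^{-\Lambda}$, all intervals $I\subseteq[0,H)$ satisfy:

$$\ell_i(I)\le(1+1/K)\,\ell_j(I)+30K\Lambda/w_{ij} \tag{7}$$

*Proof:* Call a visit to $i$ a *crossing* if the next visit to $\{i,j\}$ is to $j$, and define crossings from $j$ likewise. The two kinds alternate, so their counts in any interval differ by at most 1. Under $P$ they therefore have a common long-run rate $\chi$, and $\chi\ge w_{ij}$. A visit to $i$ is a crossing with probability $\chi/\pi_i$. The expected counts before $t$ are thus $\chi\mathbb E[\ell_i]$ and $\chi\mathbb E[\ell_j]$, which proves (a).

The rows of a tilted process range over polytopes. Choosing them is a finite Markov decision problem, so the extreme values of a long-run frequency or a hitting probability are attained by time-homogeneous chains [16]. For such a chain, the tree and forest formulas [17, Ch. 6, §3] express stationary probabilities and crossing probabilities as ratios of polynomials in the transition probabilities. These polynomials have nonnegative coefficients and degree at most $K-1$. Tilting therefore changes each ratio by a factor of at most $\gamma$. This proves (b). It also shows that, given the past, a visit to $i$ is a crossing with probability in $[\chi/(\gamma\pi_i),\gamma\chi/\pi_i]$.

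Put $\zeta=1/(10K)$. Let $X$ be a sum of $n$ adapted indicators. If their conditional means are at least $q$, then $\mathbb E[e^{-\zeta X}]\le e^{-nq(\zeta-\zeta^2)}$. If they are at most $q$, then $\mathbb E[e^{\zeta X}]\le e^{nq(\zeta+\zeta^2)}$. Apply these bounds, with Markov's inequality, to every run of consecutive visits among the first $H$ visits to $i$ and to $j$. With the stated probability, every $I$ satisfies:

$$(1-\zeta)\gamma^{-1}\chi\,\ell_i(I)-\Lambda/\zeta\ \le\ (1+\zeta)\gamma\chi\,\ell_j(I)+\Lambda/\zeta+1$$

Since $\ln\gamma\le0.06/K$, we have $\gamma^2(1+\zeta)/(1-\zeta)\le1+1/K$, and (7) follows. □

### B. Noise and Control Authority

The first moments allow us to remove the drift of every state with a bounded correction, however slowly $P$ mixes.

*Lemma 2:* There are vectors $h(k)\in\mathbb R^L$ with $|h(k)|\lesssim1$ such that $z=x+h(k')-h(k)$ satisfies $\mathbb E[z\mid k]=0$.

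*Proof:* For any real function $f$ on the states, (6) gives:

$$\mathbb E[f(k)x]=\mathbb E[(f(k)-f(k'))(u+x)]$$

In particular, $\mathbb E[x]=0$. Start the chain $P$ at $i$, and let $t\ge0$ be the first time it is in state 1. Define $h(i)$ as the expected sum of the vectors $\mathbb E[x\mid k=k[r]]$ over $r<t$. First-step analysis gives $\mathbb E[z\mid k=i]=0$ for $i\ne1$. For $i=1$ the same identity follows from $\mathbb E[x]=0$.

We have $h(i)=\mathbb E[f(k)x]$, where $f(j)$ is the expected value of $\ell_j([0,t))$. Lemma 1(a) gives $\mathbb E|f(k)-f(k')|\le K^2$. Hence $|h(i)|\le2\sqrt LK^2$. □

Define:

$$\bar u_k=\mathbb E[u\mid k],\qquad \Gamma_k=\mathbb E[zz^\top\mid k],\qquad C_k=\mathbb E[z(u-\bar u_k)^\top\mid k]$$

The matrix $\Gamma_k$ measures the noise created in state $k$. Section IV shows that $C_k$ measures the drift that can be produced there.

Let $\mathcal T$ be a maximum weight spanning tree for the weights $w_{ij}$, with its edges oriented arbitrarily. A *field* is a tuple $\theta=(\theta_1,\ldots,\theta_K)\in\mathbb R^{KL}$. For $e\in\mathcal T$, let $(\nabla\theta)_e$ be the difference of $\theta$ across $e$. The adjoint $\nabla^\top$ maps edge vectors to fields whose $K$ components sum to zero.

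*Lemma 3:* Every field $\theta$ satisfies:

$$\sum_k\pi_k\,\theta_k^\top\Gamma_k\theta_k\lesssim|\theta|\Big(\sum_k\pi_k|C_k^\top\theta_k|+\sum_{e\in\mathcal T}w_e|(\nabla\theta)_e|\Big) \tag{8}$$

*Proof:* Let $(\tilde u,\tilde S)=\mathsf{sh}_{h(k)}(u,S)$, and let:

$$(\tilde u^+,\tilde S^+)=\mathsf{sh}_z(\tilde u,\tilde S)=\mathsf{sh}_{h(k')}\mathsf{sh}_x(u,S)$$

All entries are $\lesssim1$ in magnitude. Since shifts are affine, (6) gives $\mathbb E[\theta_k^\top\tilde S\theta_k]=\mathbb E[\theta_{k'}^\top\tilde S^+\theta_{k'}]$. Therefore:

$$\mathbb E[\theta_k^\top(\tilde S^+-\tilde S)\theta_k]=\mathbb E[\theta_k^\top\tilde S^+\theta_k-\theta_{k'}^\top\tilde S^+\theta_{k'}]\lesssim|\theta|\,\mathbb E|\theta_k-\theta_{k'}|$$

Because $\mathbb E[z\mid k]=0$, we have $\mathbb E[\tilde S^+-\tilde S\mid k]=\Gamma_k+C_k+C_k^\top$. Also $|\theta_k^\top C_k\theta_k|\le|\theta||C_k^\top\theta_k|$. Finally, every edge on the tree path from $i$ to $j$ has weight at least $w_{ij}$. Hence $\mathbb E|\theta_k-\theta_{k'}|\le K^2\sum_ew_e|(\nabla\theta)_e|$. □

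### C. Splitting Noise over Time Scales

By duality, (8) says that the noise of a long window can be nearly cancelled by local control together with transfers along $\mathcal T$. We make this explicit at each *scale* $\tau\in\{1,2,4,\ldots,H\}$.

Let $\mathcal T_\tau$ contain the tree edges with $\tau w_e\ge\Lambda$. Its connected components, including isolated states, are the *$\tau$-clusters*. For a field $v$ and edge vectors $g$, define the field:

$$A_\tau(v,g)=(\tau\pi_kC_kv_k)_k+\nabla^\top\big(\tau w_e1_{\{e\in\mathcal T_\tau\}}g_e\big)_e$$

Set $A_{1/2}=0$ and $\mathcal T_{1/2}=\emptyset$. For a parameter $\sigma\ge\Lambda$ to be fixed later, let $G_\tau=A_\tau A_\tau^\top+\sigma^2I$. For a field $n$, define:

$$D_\tau n=(v,g,\rho)=\big(A_\tau^\top G_\tau^{-1}n,\ \sigma G_\tau^{-1}n\big)$$

Then $n=A_\tau(v,g)+\sigma\rho$. Write $\iota_kz$ for the field equal to $z$ at $k$ and zero elsewhere.

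*Lemma 4:* For $\tau\in\{1/2,1,\ldots,H\}$ we have $|D_\tau n|\le|n|/\sigma$, and:

$$\sum_k\tau\pi_k\,\mathbb E\big[|D_\tau\iota_kz|^2\mid k\big]\lesssim1/\sigma$$

If $\tau\ge1$ and $n$ is supported on a $\tau$-cluster, then $D_\tau n$ and $D_{\tau/2}n$ are supported on the states and edges of that cluster.

*Proof:* We have $|D_\tau n|^2=n^\top G_\tau^{-1}n\le|n|^2/\sigma^2$. Let $\mathbf\Gamma$ be block diagonal with blocks $\pi_k\Gamma_k$. Multiply (8) by $\tau$, and use $\tau w_e<\Lambda$ for the edges outside $\mathcal T_\tau$:

$$\tau\,\theta^\top\mathbf\Gamma\theta\lesssim|\theta||A_\tau^\top\theta|+\Lambda|\theta|^2\le\frac2\sigma\,\theta^\top G_\tau\theta$$

For $\tau=1/2$ the same bound follows from $|z|\lesssim1$. The sum in the lemma equals $\tau\,\mathrm{tr}(G_\tau^{-1}\mathbf\Gamma)$, which is therefore $\lesssim1/\sigma$. The last claim holds because $A_\tau$ and $A_{\tau/2}$ are block diagonal over the $\tau$-clusters. □

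In terms of $(v,g,\rho)=D_\tau n$, define three linear maps:

$$V_\tau n=(\tau\pi_kv_k)_k,\qquad F_\tau n=(\tau w_eg_e)_e,\qquad U_\tau n=\sigma\rho$$

These are the control, the transfer and the uncorrected part. Note that $g$ vanishes outside $\mathcal T_\tau$. With $\mathbf C$ the block diagonal matrix of the $C_k$:

$$n=\mathbf CV_\tau n+\nabla^\top F_\tau n+U_\tau n \tag{9}$$

Write $V'_\tau=V_\tau-V_{\tau/2}$, and define $F'_\tau$ and $U'_\tau$ likewise. Then:

$$\mathbf CV'_\tau+\nabla^\top F'_\tau+U'_\tau=0,\qquad\sum_{\tau\ge1}V'_\tau=V_H \tag{10}$$

## IV. Markov Implementation

On frame $r$, before looking at $\omega[r]$, the controller forms a *steering vector* $v[r]\in\mathbb R^L$ with $\|v[r]\|_1\le\delta_0/2$. It then draws $(\alpha,d,u)$ from their conditional law given $(k,\omega)=(k[r],\omega[r])$, reweighted by:

$$1+v[r]^\top(u-\bar u_{k[r]}) \tag{11}$$

By (5) this is a probability law. The weight lies in $[1-\delta_0,1+\delta_0]$, so the state process is tilted.

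Let $x[r]$ be the resulting value of $y-d$, and put $z[r]=x[r]+h(k[r+1])-h(k[r])$. Given the past, $z[r]$ has mean $C_{k[r]}v[r]$. Define the noise and its field:

$$\xi[r]=z[r]-C_{k[r]}v[r],\qquad n[r]=\iota_{k[r]}\xi[r]$$

These are martingale differences, and they are known at the start of frame $r+1$. We have $|\xi[r]|\lesssim1$, and the conditional covariance of $\xi[r]$ is at most $2\Gamma_{k[r]}$.

### A. Virtual Clocks

Scale $\tau$ is responsible for applying the control $-V'_\tau n[r]$. The effects of this control at different states can be very large, with only their sum being small. The states must therefore apply their shares at nearly the same pace, although they are visited in irregular bursts. Virtual clocks enforce this.

For each scale $\tau\ge1$ and each $\tau$-cluster $\mathcal C$, choose a root $o$. Let $M=\lceil\tau\pi_o\rceil$, and let $a_k$ be the depth of $k$ in the cluster's tree, with $a_o=0$. Each $k\in\mathcal C$ has a clock $s_k$, initially 0. On a visit to $k$, its clock advances by:

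$$\frac{(1+a_k)\,\pi_o}{M\pi_k}$$

except that it stops if it reaches the clock of its parent.

*Epoch* $i$ consists of the frames at whose start $s_o\in[i,i+1)$. Let $n^{(i)}$ be the sum of $n[r]$ over the frames of epoch $i$ with $k[r]\in\mathcal C$, and let $n^{(-1)}=0$. Define:

$$N(s)=\int_0^sn^{(\lfloor t\rfloor-1)}\,dt$$

When $s_k$ moves from $s$ to $s'$, scale $\tau$ contributes $-\big(V'_\tau(N(s')-N(s))\big)_k$ to $v[r]$. No clock passes the root's clock, so this uses only finished epochs.

### B. Algorithm 1

Let $\beta\ge2$ be a parameter, and let $Q^\circ=(\beta,\ldots,\beta)$. First travel to the recurrent class, using $d=y$. Then operate in *sessions*. On every frame:

- Declare the session *complete* if some state $k$ has been visited $\lceil H\pi_k\rceil$ times on its earlier frames.
- Otherwise advance the clocks of $k[r]$, and sum the contributions of all scales to obtain $v[r]$. Declare the session *aborted* if $\|v[r]\|_1>\delta_0/2$ or $\|Q[r]-Q^\circ\|_\infty>\beta-1$.
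- If the session is complete or aborted, or none has yet begun, make this the first frame of a new session. Clear all clocks and sums before processing the frame, so that $v[r]=0$. Add the *reset* $Q[r]-Q^\circ$ to this frame's adjustment.
- Act according to (11).

Once the sessions begin, the queues remain in $[0,2\beta]^L$. A clock moves through at most $K$ epochs in one step. Thus each frame needs one draw from (11) and a number of arithmetic operations polynomial in $K$, $L$ and $\log H$.

### C. Performance of Algorithm 1

*Theorem 2:* Suppose the assumptions of Section II-A hold. There is an absolute constant $c_0$ with the following property. For $B\ge1$, $\delta\in(0,1]$ and $\eta>0$, define:

$$B'=(2KL)^{c_0}\,\frac B\delta\,\ln^3\!\Big(3+\frac{\kappa B}{\delta\eta}\Big) \tag{12}$$

Given any feasible point of (4)-(6) with value $J$, Algorithm 1 with suitable $\sigma,\beta,H$ uses buffers of size $B'$ and has time average cost at most $J^*+(1+\delta)(J-J^*)+\eta$. Consequently:

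$$gap(B')\le(1+\delta)\,gap^{LP}(B)+\eta\le(1+\delta)\,gap(B)+\eta \tag{13}$$

Thus, if any policy achieves excess cost $\epsilon$ with buffer $B$, taking $\eta=\delta\epsilon$ gives excess cost $(1+2\delta)\epsilon$ with buffer $B'$. The main step of the proof is the following lemma.

*Lemma 5:* There are absolute constants $c_1,c_2$ such that, with $\sigma=(2KL)^{c_1}\Lambda^3/\delta^2$ and $\beta=(2KL)^{c_2}\Lambda^3/\delta$, every session completes with conditional probability at least $1/2$ given the past.

*Proof:* Number the frames of the session from 0. For the analysis, continue the process with $v=0$ after the session ends. Put $\mu=\sqrt{\Lambda/\sigma}$.

*Step 1 (A good event).* Consider a scale $\tau\in\{1/2,1,\ldots,H\}$, a state $k$, and a run of at most $\lceil\tau\pi_k\rceil$ consecutive visits to $k$ that begins at one of its first $H$ visits. We claim that, with high probability, all such runs satisfy:

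$$\Big|D_\tau\sum_{r\in\text{run}}n[r]\Big|\lesssim\mu \tag{14}$$

By Lemma 4, each term has norm $\lesssim1/\sigma\le\mu$. This settles the case $\tau\pi_k<1$, where the run has one visit. Otherwise the run has at most $2\tau\pi_k$ visits, and Lemma 4 shows that the total conditional variance is $\lesssim1/\sigma$.

Freedman's inequality [18] implies the following. A real martingale with increments at most $a$ in magnitude and total conditional variance at most $s$ stays within $2\sqrt{s\Lambda}+2a\Lambda$ of its start, except with probability $2e^{-\Lambda}$. Apply this to each of the at most $3KL$ coordinates. A union bound gives (14) for all runs, except with probability $12K^2LH^2e^{-\Lambda}$.

Inequality (7) holds for both orientations of all tree edges, except with probability $4KH^2e^{-\Lambda}$. These two failure probabilities sum to less than $1/2$. Assume that neither failure occurs.

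Suppose the session has run frames $0,\ldots,t-1$ and is not complete. Then $t\le\sum_k(\lceil H\pi_k\rceil-1)<H$. We show that it is not aborted at frame $t$.

*Step 2 (Clock lags).* Consider a $\tau$-cluster with at least two states. Its root meets an edge of $\mathcal T_\tau$, so $\tau\pi_o\ge1$ and $\tau\le M/\pi_o\le2\tau$. Let edge $e$ join a parent $i$ to a child $j$, and let $I$ be the interval since their clocks were last equal. The child took full steps throughout $I$. Since $(1+a_i)(1+1/K)\le2+a_i$, inequality (7) gives:

$$0\le s_i-s_j\le\frac{\pi_o}M\big[(1+a_i)\ell_i(I)-(2+a_i)\ell_j(I)\big]\lesssim\frac\Lambda{\tau w_e}\le1 \tag{15}$$

In particular, $s_o-s_k\lesssim1$ for all $k$ in the cluster.

*Step 3 (Epoch sums).* In a cluster with at least two states, the root has local time at most $2\tau$ during an epoch. Applying (7) down the tree, with $\Lambda/w_e\le\tau$, shows that every state of the cluster has local time $\lesssim\tau$. In a one-state cluster, an epoch contains at most $\lceil\tau\pi_o\rceil$ visits.

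In both cases the visits split into $\lesssim1$ runs covered by (14), at scale $\tau$ and also at scale $\tau/2$. Hence every finished or partial epoch sum $n$ satisfies:

$$|(V'_\tau n)_k|\lesssim\tau\pi_k\mu,\qquad|(F'_\tau n)_e|\lesssim\tau w_e\mu,\qquad|U'_\tau n|\lesssim\sigma\mu \tag{16}$$

*Step 4 (Steering).* A step of $s_k$ has length at most $K/(\tau\pi_k)$. By (16), each scale contributes $\lesssim\mu$ to $v[t]$. There are at most $\Lambda$ scales, so $\|v[t]\|_1\lesssim\Lambda^{3/2}/\sqrt\sigma$. The implicit constants so far do not depend on $\sigma$. Thus a large enough $c_1$ gives $\|v[t]\|_1\le\delta_0/2$.

*Step 5 (Queues).* Let $\bar n=\sum_{r<t}n[r]$, and let $\bar n_{\mathcal C}$ be its restriction to a cluster $\mathcal C$. Summing the components of (9) at scale $H$ gives:

$$\sum_{r<t}\xi[r]=\sum_kC_k(V_H\bar n)_k+\sum_k(U_H\bar n)_k$$

The total steering applied at state $k$ by scale $\tau$ is $-(V'_\tau N(s_k))_k$. Here $N$ and $s_k$ belong to the $\tau$-cluster of $k$, and the clocks are read before frame $t$. Using (10) and the support property in Lemma 4:

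$$\begin{aligned}Q[t]-Q^\circ={}&h(k[0])-h(k[t])+\sum_k(U_H\bar n)_k\\&+\sum_\tau\sum_{\mathcal C}\sum_{k\in\mathcal C}C_k\Big(V'_\tau\big(\bar n_{\mathcal C}-N(s_k)\big)\Big)_k\end{aligned} \tag{17}$$

The $h$ terms are $\lesssim1$. The visits to each state form a single run at scale $H$, so the $U_H$ term is $\lesssim\sigma\mu$ by (14).

Now fix $\tau$ and $\mathcal C$, and substitute $\mathbf CV'_\tau=-U'_\tau-\nabla^\top F'_\tau$ in the inner sum. The field $\bar n_{\mathcal C}-N(s_k)$ is a combination of at most $s_o-s_k+3\lesssim1$ epoch sums, with coefficients in $[0,1]$. Hence the $U'_\tau$ terms are $\lesssim\sigma\mu$.

In the $F'_\tau$ terms, each edge $e=\{i,j\}$ of the cluster appears twice with opposite signs, so $\bar n_{\mathcal C}$ cancels. By (15) and (16), what remains is:

$$\big|\big(F'_\tau(N(s_i)-N(s_j))\big)_e\big|\lesssim\frac\Lambda{\tau w_e}\cdot\tau w_e\mu\le\sigma\mu$$

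Summing over clusters and scales gives $|Q[t]-Q^\circ|\lesssim\Lambda\sigma\mu\lesssim\Lambda^3/\delta$. This is at most $\beta-1$ for a large enough $c_2$. □

*Proof:* (Theorem 2) Return to the original units, so that $\beta=(2KL)^{c_2}\Lambda^3b/\delta$. The initial trip to the recurrent class has finite expected length and does not affect time averages.

A complete session contains at least $H\pi_k$ visits to some state $k$. By Lemma 1(b), the expected number of complete sessions per frame is asymptotically at most $\gamma K/H$. By Lemma 5, the corresponding rate of all sessions is at most $2\gamma K/H\le3K/H$. Each reset after the first has $\ell_1$ norm at most $L\beta$. The resets therefore have average size at most $\varrho=3KL\beta/H$ per frame.

Let $\nu$ be the law of $(k,\omega,\alpha,d,u,k')$ at the feasible point. Average the laws of these variables under the algorithm over $r<R$, leaving resets out of $d$. By (11), the average has a density with respect to $\nu$ that is affine in $u$ for each $k$, with bounded coefficients. Pass to a limit $\nu'$ along a subsequence that attains the limit superior of the cost.

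By Lemma 1(b), the density of $\nu'$ lies in $[1/\gamma',\gamma']$, where $\gamma'=\gamma/(1-\delta_0)$. The law $\nu'$ is stationary, by telescoping. Since the queues are bounded, $\|\mathbb E_{\nu'}[x]\|_1\le\varrho$.

For a measure $\psi$, define $\Phi(\psi)=\int(y_0+\kappa\|d\|_1-J^*T)\,d\psi$. If $\psi$ is a nonnegative multiple of a stationary law, then (3) and $y=x+d$ give:

$$\Phi(\psi)\ge-\kappa\Big\|\int x\,d\psi\Big\|_1$$

The measure $\gamma'\nu-\nu'$ is such a multiple, and $\mathbb E_\nu[x]=0$. Hence $\Phi(\nu')\le\gamma'\Phi(\nu)+\kappa\varrho$. Now add the cost of resets, and divide by $\mathbb E_{\nu'}[T]\ge\max(1,\mathbb E_\nu[T]/\gamma')$. The cost of the algorithm exceeds $J^*$ by at most:

$$(\gamma')^2(J-J^*)+6\kappa KL\beta/H$$

We have $(\gamma')^2\le e^{7K\delta_0}\le1+\delta$. Let $H$ be the least power of two above $(2KL)^{c_3}(3+\kappa B/(\delta\eta))^2$. Since $\Lambda^3\lesssim\sqrt H$, a large enough absolute constant $c_3$ makes the last term at most $\eta$. Then $\Lambda\lesssim\ln(3+\kappa B/(\delta\eta))$, so $2\beta\le B'$ for a suitable $c_0$. Taking the infimum over feasible points and using Theorem 1 gives (13). □

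Some logarithmic factor in (12) is necessary. Let $K=L=T=1$, $y_0=0$ and $y=\omega+\alpha$, where $\omega=\pm1/2$ is a fair sign and $\alpha=\pm1/4$. Choosing $\alpha$ uniformly, with $u=-5\alpha/2$ and $S=d=0$, shows that $gap^{LP}(1)=0$. However, $\lceil8B\rceil$ consecutive positive events force adjustments totalling at least $B$. Thus $gap(B)\ge e^{-O(B)}$.

## V. Tradeoff Laws for Finite Systems

Define $B(\epsilon)=\inf\{B\ge1:gap(B)\le\epsilon\}$. In this section the system and $\kappa$ are fixed, and implicit constants may depend on them.

*Theorem 3:* (a) Suppose $\Omega$ and $\mathcal A$ are finite and Assumption 1 holds. Then either $B(\epsilon)=O(\log(1/\epsilon))$, or there is an integer $m\in\{1,\ldots,2L\}$ such that $gap^{LP}(B)=\Theta(B^{-m})$ and, as $\epsilon\to0$:

$$\Omega(\epsilon^{-1/m})\le B(\epsilon)\le O\big(\epsilon^{-1/m}\log^3(1/\epsilon)\big) \tag{18}$$

(b) For each $L$ and each $m\in\{1,\ldots,2L\}$, some such system with $L$ queues has $gap(B)=\Theta(B^{-m})$.

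*Proof:* (Theorem 3 part (a)) We first show that either $gap(B)\le e^{-\Omega(B)}$ or $gap(B)=\Omega(B^{-2L})$.

Define a *move* at state $k$ to be one of two things. It is either a rule $\Omega\to\mathcal A$ used for one frame, or a unit adjustment $\pm\mathbf e_l$ that costs $\kappa$, takes no time and keeps the state. Let $x$ be the resulting change in $Q$. Any policy can be viewed as drawing its rule before it sees the event. Its adjustments can be accumulated in a ledger and released in unit steps. This does not increase the cost, and it keeps the queues in a box of side $O(B)$.

Problem (3) is a linear program over the frequencies of moves. By duality, there are a vector $\lambda$ and a function $f$ such that every move has a nonnegative *reduced cost*:

$$\mathbb E[\text{cost}-J^*T+\lambda^\top x+f(k')-f(k)]\ge0$$

Call a move *free* if equality holds. With bounded queues, the terms in $\lambda$ and $f$ telescope. Thus the excess cost equals the time average of the reduced costs.

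An *end component* is a set of states, each with a nonempty set of free moves, that is closed and strongly connected under those moves. Let $W$ be the span of the total increments along its closed walks of positive probability. The mean increments of its stationary move frequencies generate a polyhedral cone in $W$. Call the component *controllable* if this cone is $W$.

*Case 1: Some end component is controllable.* Fix a path from a base state to each $k$, and let $h(k)$ be minus its total increment. Then $X=Q+h(k)$ changes only by vectors in $W$. If $W=\{0\}$, then $gap(B)=0$ for large $B$.

Otherwise, by compactness, there is a constant $c>0$ such that every unit vector $\theta\in W$ has a stationary frequency with drift at most $-c$ along $\theta$. The same then holds for a recurrent class of some deterministic stationary choice of moves. That class can be reached within the component in bounded expected time. Hence a block of free moves, of a fixed large length, can lower $\theta^\top X$ by at least 1 in expectation.

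Start at the center of the buffer, and in each block take $\theta$ along the current displacement of $X$. The norm of the displacement has bounded steps and a negative drift outside a fixed ball. Such a process has a uniformly bounded exponential moment [19]. It therefore takes $e^{\Omega(B)}$ moves in expectation to reach $B/3$. Opposite adjustments cannot both be free, so only $O(B)$ adjustments occur in a row, and the number of frames is also $e^{\Omega(B)}$. Returning to the center costs $O(B)$. Thus $gap(B)\le e^{-\Omega(B)}$.

*Case 2: No end component is controllable.* Consider a set of free moves whose end components all have $\dim W\le n$. We claim that a stretch of consecutive moves from this set has expected length $O(B^{2n})$, and we use induction on $n$.

Moves outside maximal end components are made $O(1)$ times in expectation [20]. It therefore suffices to bound one stay in such a component. If $n=0$ there is none, since $W=\{0\}$ would be controllable.

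For $n\ge1$, some nonzero $\theta\in W$ is nonnegative on the cone of the component. By duality there is a function $f'$ such that $Y=\theta^\top Q+f'(k)$ is a submartingale under the component's moves. Add a constant so that $0\le Y\le O(B)$. Each move that can change $Y$ raises $Y^2$ by at least a positive constant in expectation, and the other moves leave it fixed. Hence the former are made $O(B^2)$ times in expectation.

The remaining moves have all their closed walks in $W\cap\theta^\perp$. By induction, each stretch of them has expected length $O(B^{2n-2})$. This proves the claim.

Taking $n=L$ shows that moves with positive reduced cost occur at rate $\Omega(B^{-2L})$. Thus $gap(B)=\Omega(B^{-2L})$.

It remains to prove (18) in Case 2. The coefficients of the lifted linear program are polynomials in $B$. The optimality of each basis depends on the signs of finitely many polynomials, so one basis is optimal for all large $B$ (see [21]). Hence $gap^{LP}(B)$ is eventually a rational function of $B$, and it tends to zero by Theorem 1. Theorem 2 with $\delta=1$ and $\eta=B^{-2L-1}$ gives:

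$$\Omega\big((B\log^3B)^{-2L}\big)\le2\,gap^{LP}(B)+B^{-2L-1}$$

Therefore $gap^{LP}(B)=\Theta(B^{-m})$ for an integer $1\le m\le2L$. The lower bound in (18) follows from Theorem 1. The upper bound follows from Theorem 2 with $\delta=1$, $\eta=\epsilon/2$, and $B$ a large multiple of $\epsilon^{-1/m}$. □

*Proof:* (Theorem 3 part (b)) Write $m=m_1+\cdots+m_n$ with $n\le L$ and $m_j\in\{1,2\}$. Use unit frames, no events, and only the first $n$ queues. Queue $j$ has a mode $s_j$. It lies in $\{-1,1\}$ if $m_j=1$, and in $\{-1,0,1\}$ if $m_j=2$. An action of *level* $j\in\{0,\ldots,n\}$ does the following:

- If $j\ge1$, it sets $s_j$ to any chosen value.
- If $j<n$, it adds $s_{j+1}$ to queue $j+1$. When $s_{j+1}=0$ it adds a fair random sign instead. This is done by moving at random to one of two auxiliary states, each of which adds its sign and returns.

Actions of level $n$ have penalty 1, and all others have penalty 0. Assumption 1 holds.

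For the lower bound, let $f_j=s_jQ_j$ if $s_j\ne0$, and $f_j=Q_j^2$ otherwise. An action of level $j-1$ raises $f_j$ by 1 in expectation. An action of level $j$, or a unit of adjustment, changes it by $O(B^{m_j})$. Over $R$ frames, let $N_j$ be the expected number of actions of level $j$, and let $Z$ be the expected total adjustment. Then $N_{j-1}=O(B^{m_j})(N_j+Z+1)$. Iterating gives $R=O(B^m)(N_n+Z+1)$, so $J(B)=\Omega(B^{-m})$.

For the upper bound, keep the queues at integer values and repeat level 0. Before each action of level $j-1$, recursively insert an action of level $j$ whenever the following rule requires a new mode. If $m_j=1$, reverse $s_j$ at the ends of the buffer. If $m_j=2$, keep $s_j=0$ until queue $j$ reaches an end, and then point $s_j$ inward until the queue is back at the midpoint. A fair walk needs $\Theta(B^2)$ steps on average to reach an end. Thus level $j$ is used $O(B^{-m_j})$ times as often as level $j-1$, and no adjustments are needed. Hence $J(B)=O(B^{-m})$ and $J^*=0$. □

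## References

[1] M. J. Neely. Online fractional programming for Markov decision systems. *Proc. Allerton Conf. on Communication, Control, and Computing*, 2011.

[2] M. J. Neely. Opportunistic learning for Markov decision systems with application to smart robots. arXiv:2408.05322, 2024.

[3] M. J. Neely. Stochastic optimization for Markov modulated networks with application to delay constrained wireless scheduling. *Proc. IEEE Conf. on Decision and Control*, 2009.

[4] R. A. Berry and R. G. Gallager. Communication over fading channels with delay constraints. *IEEE Trans. Information Theory*, vol. 48, no. 5, 2002.

[5] M. J. Neely. Optimal energy and delay tradeoffs for multiuser wireless downlinks. *IEEE Trans. Information Theory*, vol. 53, no. 9, 2007.

[6] M. J. Neely. Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks. *IEEE Journal on Selected Areas in Communications*, vol. 24, no. 8, 2006.

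[7] S. Supittayapornpong and M. J. Neely. Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers. arXiv:1501.03457, 2015.

[8] S. Kumar and P. R. Kumar. Performance bounds for queueing networks and scheduling policies. *IEEE Trans. Automatic Control*, vol. 39, no. 8, 1994.

[9] D. Bertsimas, I. C. Paschalidis, and J. N. Tsitsiklis. Optimization of multiclass queueing networks: Polyhedral and nonlinear characterizations of achievable performance. *Annals of Applied Probability*, vol. 4, no. 1, 1994.

[10] A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems*, vol. 72, 2012.

[11] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research*, vol. 24, no. 2, 1999.

[12] F. Zuleger. The polynomial complexity of vector addition systems with states. *Proc. FoSSaCS*, 2020.

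[13] M. Ajdarów. Efficient analysis of polynomial asymptotic estimates for VASS MDPs. arXiv:2503.05006, 2025.

[14] C. Lenzen, T. Locher, and R. Wattenhofer. Tight bounds for clock synchronization. *Journal of the ACM*, vol. 57, no. 2, 2010.

[15] C. Castaing, P. Raynaud de Fitte, and M. Valadier. *Young Measures on Topological Spaces*. Kluwer, 2004.

[16] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[17] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 2nd edition, 1998.

[18] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, vol. 3, no. 1, 1975.

[19] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, vol. 14, no. 3, 1982.

[20] L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.

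[21] R. G. Jeroslow. Asymptotic linear programming. *Operations Research*, vol. 21, no. 5, 1973.
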